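# Verifying Solutions of Lipschitz Convex Stochastic Programs with Order √d Samples and a Dual Certificate

Claude

*Autonomous unpublished manuscript*

We ask how many observations are needed to confirm that a candidate solution of a stochastic program is ε-optimal, when its source may also supply an untrusted certificate. We consider convex programs in $d$ variables with costs that are 1-Lipschitz, in an arbitrary norm, on a feasible region of diameter at most one. The distribution is accessed only by independent sampling. In the worst case, finding a solution requires order $d/\epsilon^2$ observations, and so does assessing a candidate without a certificate, up to a logarithm. We give a procedure that needs only order $\sqrt d/\epsilon^2$. Its confidence interval is valid in finite samples whether or not the certificate is correct. A suitable certificate can be computed from $d/\epsilon^2$ observations, up to a logarithm. More generally, for unions of $K$ such programs with bounded cost differences and error probability $\alpha$, the optimal worst-case sample size has order $(\sqrt{dL}+L)/\epsilon^2$, where $L=\ln(K/\alpha)$. The square-root rate fails for convex costs that are only assumed to be bounded.

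*Subject classifications:* programming: stochastic; simulation: efficiency; statistics: sampling.

## 1. Introduction

Monte Carlo methods for stochastic programming spend observations on two tasks: finding a solution and showing that it is good. Bayraksan and Morton (2011) separate these tasks. Their procedure accepts candidates from an arbitrary method and samples until an estimate of the optimality gap is small. In their experiments, the assessment uses half as many observations as the search. We ask how much smaller the assessment sample can be. The question matters when the candidate comes from a simulation model, an earlier planning period, or an outside party, and trusted observations are scarce.

If the assessor receives only the candidate, little can be saved in the worst case. Consider convex programs in $d$ variables that are Lipschitz in a general norm. Finding an ε-optimal solution takes $d/\epsilon^2$ observations, up to logarithms (Shapiro and Nemirovski 2005, Agarwal et al. 2012). Known results on distribution testing imply that assessing one takes at least order $d/(\epsilon^2\ln d)$; see §2.

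We show that the answer changes if the candidate comes with dual information. A certificate specifies a rule for generating one cut per scenario, together with a claimed mean and covariance of the cut coefficients. Our procedure tests the claim without trusting it. At fixed confidence it needs order $\sqrt d/\epsilon^2$ observations, and no form of certificate does better. The result extends to discrete choices among $K$ convex pieces and is sharp in $d$, $K$, $\epsilon$, and $\alpha$ simultaneously.

The standard gap estimators solve a sampled problem (Mak et al. 1999, Bayraksan and Morton 2006), as do the sequential procedures built on them (Bayraksan and Morton 2011, Bayraksan and Pierre-Louis 2012). Lan et al. (2012) and Guigues et al. (2017) give finite-sample bounds that are nearly dimension free in favorable geometries. Testing optimality conditions goes back to Higle and Sen (1991, 1996) and Shapiro and Homem-de-Mello (1998). The chi-square test in the last paper is a large-sample ancestor of ours. We need a guarantee that holds for every distribution, including when the sample is too small to estimate a covariance matrix.

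Our model of an untrusted source is that of Goldwasser et al. (2021). They exhibit one classification problem with a quadratic saving and another with almost none. Mutreja and Shafer (2023) prove a $\sqrt d/\epsilon^2$ lower bound for classes of VC dimension $d$, and they attain the $\sqrt d$ dependence for unions of intervals. A source could also send the whole distribution for testing (Chiesa and Gur 2018), but the cost is then the square root of the number of scenarios. To our knowledge, a square-root saving in the number of *variables* was not known for general Lipschitz convex programs.

Our statistic starts from the high-dimensional mean tests of Bai and Saranadasa (1996) and Chen and Qin (2010); Blanchard and Fermanian (2023) give finite-sample Euclidean versions. The main technical step is a lower-tail inequality for a corrected statistic that needs no knowledge of the true covariance. As a by-product, the optimal identity-testing bound of Diakonikolas et al. (2018) extends from the $\ell_1$ norm to every norm.

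Section 2 gives the assumptions and the main theorem, and §3 describes the procedure. In §4 we prove validity and finite stopping. Section 5 constructs certificates, §6 proves the lower bounds, and §7 concludes.

## 2. Framework

We consider

$$
z^*=\min_{x\in X}Ef(x,\xi), \tag{SP}
$$

and write $\mu_x=Ef(x,\xi)-z^*$ for the optimality gap. The set $X$ and the function $f$, measurable in its second argument, are known. The distribution of $\xi$ is arbitrary and is accessed through independent and identically distributed (i.i.d.) observations.

A decision is a pair $x=(j,y)$, where $j\in\{1,\dots,K\}$ and $y$ lies in a nonempty compact convex set $X_j\subset\mathbb R^d$. We write $f(x,s)=f_j(y,s)$. Convex programs have $K=1$, and $q$ binary variables give $K\le 2^q$. We assume the following.

**A1.** For each $j$ there is a norm on $\mathbb R^d$ in which $X_j$ has diameter at most one and every $f_j(\cdot,s)$ is convex and 1-Lipschitz.

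**A2.** $|f(x,s)-f(x',s)|\le1$ for all $x,x'\in X$ and all $s$.

When $K=1$, A2 follows from A1. Other constants are handled by rescaling. A convex Lipschitz function on $X_j$ extends to $\mathbb R^d$ with the same constant, so we take A1 to hold on $\mathbb R^d$. Subtracting the cost of a fixed decision, we may also assume $|f|\le1$ on $X$.

Throughout, $0<\epsilon\le1/8$, $0<\alpha\le1/4$, and

$$
L=\ln(K/\alpha),\qquad D=\sqrt{dL}+L .
$$

The letter $C$ denotes absolute constants that may change from line to line. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

A *verifier* receives a candidate $x$, a certificate of any form, and $n$ i.i.d. observations independent of both. It then accepts or rejects. For every distribution of $\xi$ and every $x$, we require:

- **(V1)** If $\mu_x>\epsilon$, every certificate is accepted with probability at most $\alpha$.
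- **(V2)** If $\mu_x\le\epsilon/2$, some certificate is accepted with probability at least $1-\alpha$.

**Theorem 1.** *(i) Every program satisfying A1 and A2 has a verifier with*

$$
n\le C\,\frac{\sqrt{dL}+L}{\epsilon^2}.
$$

*Its certificates consist of $O(Kd^2)$ real numbers. With probability at least $1-\alpha$, a certificate as in (V2) can be computed from $Cd\epsilon^{-2}\ln(dK/(\alpha\epsilon))$ observations.*

*(ii) For all $d$, $K$, $\epsilon$, and $\alpha$, there is a program satisfying A1 and A2 for which every verifier has $n\ge(\sqrt{dL}+L)/(C\epsilon^2)$.*

To see that certificates are needed, let $X=[-1/2,1/2]^d$ with the $\ell_\infty$ norm. Let $\xi$ have law $p$ on $\{1,\dots,d\}$, and put $f(y,i)=(y_i-d^{-1}\sum_l y_l)/2$. The gap of $x=0$ is one quarter of the $\ell_1$ distance from $p$ to the uniform law. Distinguishing distance at most $\delta$ from distance above $2\delta$ requires order $d/(\delta^2\ln d)$ observations for small $\delta$ and large $d$ (Canonne et al. 2022; see also Valiant and Valiant 2011). This lower bound therefore applies to any verifier that ignores its certificate. In the same example with $p$ uniform, $x=0$ is optimal, yet the usual sampled-problem gap estimator has mean of order $\min\{1,\sqrt{d/n}\}$.

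## 3. Sequential Verification Procedure

By John's theorem, we may choose coordinates in each piece so that the norm in A1 satisfies $|y|\le\|y\|\le\sqrt d\,|y|$. For an *anchor* $c\in X_j$, define

$$
\tilde f_j(c,s)=\min_{y\in\mathbb R^d}\Big\{f_j(y,s)+\frac{2d}{\epsilon}|y-c|^2\Big\},
\qquad g_j(c,s)=\nabla_c\tilde f_j(c,s).
$$

This is a single-scenario proximal problem of the kind used in progressive hedging (Rockafellar and Wets 1991). By standard properties of the Moreau envelope, $\tilde f_j$ is convex and differentiable in $c$, and $g_j$ is $(4d/\epsilon)$-Lipschitz in $c$. Since $f_j$ is $\sqrt d$-Lipschitz in the Euclidean norm,

$$
f_j-\epsilon/8\le\tilde f_j\le f_j. \tag{1}
$$

The vector $g_j(c,s)$ is a subgradient of $f_j(\cdot,s)$ at the minimizer. Hence its dual norm is at most one, and $|g_j|\le\sqrt d$.

Given a candidate $x$ and anchors $c_j$, put

$$
h_j(s)=\big(f(x,s)-\tilde f_j(c_j,s),\;g_j(c_j,s)\big),\qquad \bar y=(1,\;c_j-y)\quad\text{for } y\in X_j .
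$$

The gradient inequality, (1), and A1–A2 give

$$
f(x,s)-f_j(y,s)\le h_j(s)\cdot\bar y,\qquad |h_j(s)\cdot\bar y|\le3,\qquad |h_j(s)|^2\le5d,\qquad|\bar y|^2\le2. \tag{2}
$$

A *certificate* lists, for each $j$, an anchor $c_j\in X_j$, a vector $a_j\in\mathbb R^{d+1}$ with $|a_j|^2\le5d$, and a positive semidefinite matrix $V_j$. The last two are the claimed mean of $h_j(\xi)$ and a claimed bound on its covariance. The claimed gap and variance are

$$
\Gamma=\max_j\max_{y\in X_j}a_j\cdot\bar y,\qquad \sigma^2=\max_j\max_{y\in X_j}\bar y^\top V_j\bar y .
$$

Neither requires sampling.

Let $B=8\lceil L\rceil$, let $n$ be a multiple of $B$, and split the observations $\xi^1,\dots,\xi^n$ into $B$ equal blocks. For each $j$, define

$$
M_j=16000\,d\,I+\frac{nD}{L}V_j,\qquad Z_i=M_j^{-1/2}\big(h_j(\xi^i)-a_j\big),
$$

suppressing the dependence of $Z_i$ on $j$. By (2), $|Z_i|^2\le1/800$. For each union $J$ of $B/2$ blocks, let

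$$
S_J=\sum_{i<l,\ i,l\in J}\Big[Z_i\cdot Z_l+800\,(Z_i\cdot Z_l)^2\Big]. \tag{3}
$$

The first term estimates $|EZ|^2$ without the bias of the squared sample mean. The second protects against a false covariance claim. Minimizing over $J$ will remove unusually bad blocks. Set

$$
\Lambda=\max\Big\{0,\;B+\max_j\min_JS_J\Big\},\qquad R^2=32000\,d+\frac{nD}{L}\sigma^2,\qquad v=\min\Big\{9,\frac{R^2\sqrt\Lambda}{n}\Big\}.
$$

Our upper confidence bound on $\mu_x$ is

$$
U=\Gamma+\frac{4R\sqrt\Lambda}{n}+\sqrt{\frac{8v\Lambda}{n}}+\frac{24\Lambda}{n}. \tag{4}
$$

The fixed-sample verifier accepts when $U\le\epsilon$.

For the sequential version, let $\alpha_k=\alpha/(k(k+1))$, and define $L_k$, $D_k$, and $B_k$ with $\alpha_k$ in place of $\alpha$. Let $n_k$ be the least multiple of $B_k$ that is at least $2^kD_k$.

**Sequential Verification Procedure**

*Input:* Values of $\epsilon$ and $\alpha$, and a source of candidates and certificates. The source may use all observations from earlier iterations.

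*Output:* A candidate and a confidence interval on its gap.

0. Set $k=1$.
1. Obtain a candidate $\hat x_k$ and a certificate.
2. Draw $n_k$ new observations and compute $U_k$ from (4) at level $\alpha_k$.
3. If $U_k\le\epsilon$, set $T=k$ and output $\hat x_T$ and $[0,U_T]$. Otherwise, increase $k$ by one and go to step 1.

## 4. Validity and Finite Stopping

In §4.1 we show that (4) is valid for every certificate. In §4.2 we show that it is tight when the certificate is accurate.

### 4.1. Validity

We use the Maurey–Pisier inequality (Pisier 1986). If $\gamma$ is a standard Gaussian vector and $F$ is smooth and Lipschitz with $EF(\gamma)=0$, then

$$
Ee^{F(\gamma)}\le E\exp\big(\tfrac{\pi^2}{8}|\nabla F(\gamma)|^2\big). \tag{5}
$$

**Lemma 1.** *Let $W_1,\dots,W_N$ be i.i.d. vectors with mean zero, covariance $\Sigma$, and $|W_i|\le1/2$. Then*

$$
E\exp\Big(-\sum_{i<l}W_i\cdot W_l\Big)\le2\exp\big(49N^2\|\Sigma\|_F^2\big).
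$$

**Proof.** Write $W=W'+W''$, where $W'$ is the projection onto the eigenspaces of $\Sigma$ with eigenvalues above $1/(16N)$. Let $\Sigma'$ and $\Sigma''$ be the corresponding covariances. We have

$$
-2\sum_{i<l}W_i'\cdot W_l'\le\sum_i|W_i'|^2,\qquad E|W'|^2=\operatorname{tr}\Sigma'\le16N\|\Sigma'\|_F^2 .
$$

Since $e^t\le1+2t$ on $[0,1]$,

$$
E\exp\Big(-2\sum_{i<l}W_i'\cdot W_l'\Big)\le\exp\big(32N^2\|\Sigma'\|_F^2\big). \tag{6}
$$

For the other part, let $Y=\sqrt2\,W''$ and $\Phi(w)=E\exp(\mathrm i\,w\cdot Y+|Y|^2/2)$. The Gaussian characteristic function, evaluated at $\sum_iY_i$, gives

$$
E\exp\Big(-2\sum_{i<l}W_i''\cdot W_l''\Big)=E\,\Phi(\gamma)^N .
$$

Because $|\Phi|\le\exp(|\operatorname{Re}\Phi-1|+|\operatorname{Im}\Phi|)$, this is at most the sum of $Ee^{F(\gamma)}$ over the four functions

$$
F=N\big(\pm(\operatorname{Re}\Phi-1)\pm\operatorname{Im}\Phi\big).
$$

We have $E\Phi(\gamma)=1$ and $E\nabla\Phi(\gamma)=\mathrm i\,EY=0$. Thus $F(\gamma)$ and $\nabla F(\gamma)$ have mean zero. Differentiating twice and using $2\sqrt2\,e^{1/4}<4$, we get

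$$
-H\preceq\nabla^2F\preceq H,\qquad H=4N\Sigma'' .
$$

Hence $\|\nabla^2F\|_{\rm op}\le1/4$. Also $\|\nabla^2F\|_F\le\|H\|_F$, because $\operatorname{tr}[(H-\nabla^2F)(H+\nabla^2F)]\ge0$.

Let $\gamma'$ be an independent copy of $\gamma$. Apply (5) to $F$, and then, for fixed $\gamma'$, to $\frac\pi2\gamma'\cdot\nabla F$:

$$
\begin{aligned}
Ee^{F(\gamma)}&\le E\exp\big(\tfrac{\pi^2}{8}|\nabla F(\gamma)|^2\big)=E\exp\big(\tfrac\pi2\gamma'\cdot\nabla F(\gamma)\big)\\
&\le E\exp\big(\tfrac{\pi^4}{32}|\nabla^2F(\gamma)\gamma'|^2\big)=E\det\Big(I-\tfrac{\pi^4}{16}\big(\nabla^2F(\gamma)\big)^2\Big)^{-1/2}\\
&\le\exp\big(\tfrac{\pi^4}{16}\|H\|_F^2\big)\le\exp\big(98N^2\|\Sigma''\|_F^2\big).
\end{aligned}
$$

The last line uses $\pi^4/256<1/2$ and $-\ln(1-t)\le2t$ on $[0,1/2]$. Summing over the four functions and combining with (6) by the Cauchy–Schwarz inequality proves the lemma. □

The next lemma removes the assumption of mean zero. It also shows that the squared terms in (3) pay for the unknown covariance in Lemma 1.

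**Lemma 2.** *Let $Z_1,\dots,Z_N$, $N\ge2$, be i.i.d. with law $\nu$ and $|Z_i|^2\le1/800$. Let $S$ be the sum (3) over all pairs. There is a law $\nu'$, equivalent to $\nu$ and depending only on $\nu$ and $N$, such that $Ee^{-S}\le2e^{-\mathcal I}$, where*

$$
\mathcal I=N\,\mathrm{KL}(\nu'\|\nu)+\tfrac14N^2|E'Z|^2+4N^2\|E'ZZ^\top\|_F^2
$$

*and $E'$ denotes expectation under $\nu'$.*

**Proof.** Let $\phi=(Z,\sqrt{800}\,Z\otimes Z)$, so that $S=\sum_{i<l}\phi_i\cdot\phi_l$ and $|\phi|^2\le1/400$. Let $b$ minimize the strongly convex function

$$
b\mapsto\tfrac12(N-1)|b|^2+\ln Ee^{-(N-1)b\cdot\phi},
$$

and let $d\nu'/d\nu$ be proportional to $e^{-(N-1)b\cdot\phi}$. The first-order condition says $b=E'\phi$. Consequently,

$$
\frac{d\nu}{d\nu'}=\exp\big((N-1)\,b\cdot(\phi-b)-\mathrm{KL}(\nu'\|\nu)\big).
$$

With $W_i=\phi_i-b$, we have

$$
S=\sum_{i<l}W_i\cdot W_l+(N-1)\sum_ib\cdot W_i+\binom N2|b|^2 .
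$$

Changing measure cancels the middle term:

$$
Ee^{-S}=\exp\Big(-N\,\mathrm{KL}(\nu'\|\nu)-\binom N2|b|^2\Big)\,E'\exp\Big(-\sum_{i<l}W_i\cdot W_l\Big).
$$

Put $\tau=\|E'ZZ^\top\|_F^2=E'(Z_1\cdot Z_2)^2$. Then $|b|^2=|E'Z|^2+800\tau$. Under $\nu'$, the $W_i$ have mean zero and norm at most $1/10$. Their covariance has squared Frobenius norm at most $E'(\phi_1\cdot\phi_2)^2\le4\tau$. By Lemma 1, the last expectation is at most $2e^{196N^2\tau}$. The result follows from $\binom N2\ge N^2/4$. □

**Theorem 2.** *Assume A1 and A2. For every distribution, candidate, and certificate, $P(\mu_x\le U)\ge1-\alpha$. For the sequential procedure with any source,*

$$
P(\mu_{\hat x_k}\le U_k\text{ at every iteration performed})\ge1-\alpha .
$$

**Proof.** Fix an optimal solution $(j,y)$ and work in piece $j$. Put $u=M_j^{1/2}\bar y$. By (2),

$$
\mu_x\le Eh_j(\xi)\cdot\bar y\le\Gamma+E(u\cdot Z).
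$$

Moreover, $|u|\le R$, and $u\cdot Z$ lies in an interval of length six.

Apply Lemma 2 with $N=n/2$. Markov's inequality gives $P(S_J<\mathcal I-B)\le2e^{-B}$ for each $J$. There are at most $2^B$ sets $J$, and $2^{B+1}e^{-B}\le e^{-B/8}\le\alpha$. Thus $\mathcal I\le\Lambda$ with probability at least $1-\alpha$. On this event,

$$
\kappa:=\mathrm{KL}(\nu'\|\nu)\le\frac{2\Lambda}{n},\qquad|E'Z|\le\frac{4\sqrt\Lambda}{n},\qquad\|E'ZZ^\top\|_F\le\frac{\sqrt\Lambda}{n}.
$$

Let $\psi=u\cdot(Z-E'Z)$. Then $|\psi|\le6$ and $E'\psi^2\le v$. For $0<\lambda\le1/12$, use $\ln(1-t)\ge-t-t^2$ on $[-1/2,1/2]$ and the variational formula for relative entropy:

$$
-\lambda^2E'\psi^2\le E'\ln(1-\lambda\psi)\le\kappa+\ln E(1-\lambda\psi)\le\kappa-\lambda E\psi .
$$

Optimizing over $\lambda$ gives $E\psi\le2\sqrt{v\kappa}+12\kappa$. Since $E(u\cdot Z)\le R|E'Z|+E\psi$, we obtain $\mu_x\le U$.

For the sequential statement, condition on everything that precedes the $k$th sample and use $\sum_k\alpha_k=\alpha$. □

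### 4.2. Width of the Interval and Finite Stopping

Call a certificate *$\rho$-accurate* if, for every $j$,

$$
\operatorname{Cov}h_j(\xi)\preceq V_j,\qquad(Eh_j(\xi)-a_j)(Eh_j(\xi)-a_j)^\top\preceq\rho^2V_j . \tag{7}
$$

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_i|\le1$, mean $\zeta$, and covariance $\Sigma$. Suppose*

$$
n^2|\zeta|^2\le L,\qquad n\|\Sigma\|_{\rm op}\le1,\qquad n^2\|\Sigma\|_F^2\le2L . \tag{8}
$$

*Then $\min_JS_J\le CL$ with probability at least $1-e^{-L}$.*

**Proof.** We first show that $E\max_J(S_J)_+\le CL$. The squared terms in (3) are nonnegative, and their sum over all pairs has mean at most

$$
800n^2(\|\Sigma\|_F^2+|\zeta|^4)\le CL .
$$

For the other terms, let $W_i=Z_i-\zeta$. Let $Y_q$ be the sum of the $W_i$ in block $q$; its covariance is $\Sigma_0=(n/B)\Sigma$. Then

$$
\sum_{i<l,\ i,l\in J}Z_i\cdot Z_l\le n^2|\zeta|^2+n\sum_q|\zeta\cdot Y_q|+\sum_q\Big|\sum_{i<l\text{ in block }q}W_i\cdot W_l\Big|+\Delta,
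$$

where $\Delta$ is the maximum of $\sum_{q<r,\ q,r\in Q}Y_q\cdot Y_r$ over all sets $Q$ of blocks. By second moments, the first three terms have means at most $L$, $n|\zeta|\sqrt{Bn\|\Sigma\|_{\rm op}}$, and $n\|\Sigma\|_F$. Each is at most $CL$.

To bound $E\Delta$, let $e_q$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand 1991) give, for any set $A$ of blocks and any bounded set $\mathcal W$ of vectors,

$$
E\sup_{w\in\mathcal W}\sum_{q\in A}|Y_q\cdot w|\le B\sup_{w\in\mathcal W}|\Sigma_0^{1/2}w|+2E\sup_{w\in\mathcal W}\sum_{q\in A}e_qY_q\cdot w . \tag{9}
$$

A uniformly random set $A$ separates each pair of blocks with probability $1/2$. Hence

$$
E\Delta\le2\max_AE\sup_{w\in\mathcal W_A}\sum_{q\in A}|Y_q\cdot w|,
$$

where $\mathcal W_A$ consists of the subset sums of $\{Y_r:r\notin A\}$. Apply (9) conditionally on these vectors. The last term of (9) contributes at most

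$$
2\sum_{r\notin A}E\Big|Y_r\cdot\sum_{q\in A}e_qY_q\Big|\le2B^{3/2}\|\Sigma_0\|_F .
$$

For the first term, a second application of (9) gives

$$
E\sup_{w\in\mathcal W_A}|\Sigma_0^{1/2}w|\le E\sup_{|t|\le1}\sum_{r\notin A}|Y_r\cdot\Sigma_0^{1/2}t|\le B\|\Sigma_0\|_{\rm op}+2\sqrt B\,\|\Sigma_0\|_F .
$$

Therefore $E\Delta\le2Bn\|\Sigma\|_{\rm op}+8\sqrt B\,n\|\Sigma\|_F\le CL$.

By Markov's inequality, the compact set $\mathcal G$ of configurations $(Z_1,\dots,Z_n)$ with $\max_JS_J\le CL$ has probability at least $1/2$ for a suitable $C$. Let $\delta$ be the least number of blocks that must be changed to move the sample into $\mathcal G$. Changing one block changes $\delta$ by at most one. The bounded-differences inequality (McDiarmid 1989) therefore bounds each tail of $\delta-E\delta$ at distance $t$ by $e^{-2t^2/B}$.

The lower tail gives $E\delta\le\sqrt{(B\ln2)/2}\le B/4$. The upper tail then gives $P(\delta>B/2)\le e^{-B/8}\le e^{-L}$. If $\delta\le B/2$, the sample agrees with a point of $\mathcal G$ on some $B/2$ blocks, and their union $J$ has $S_J\le CL$. □

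**Theorem 3.** *Assume A1 and A2, let $n\ge D$, and suppose the certificate is $\sqrt{D/n}$-accurate. With probability at least $1-\alpha$,*

$$
U\le\Gamma+C\min\Big\{(1+\sigma)\sqrt{\frac Dn},\;\;L^{1/4}\Big(\sigma\sqrt{\frac Dn}+\frac Dn\Big)\Big\}. \tag{10}
$$

**Proof.** Since $M_j\succeq(nD/L)V_j$, condition (7) gives

$$
\operatorname{Cov}Z\preceq\frac{L}{nD}I,\qquad|EZ|^2\le\frac L{n^2}
$$

in each piece. As $D\ge L$ and $(d+1)L^2/D^2\le2L$, (8) holds. By Lemma 3, $\Lambda\le CL$ with probability at least $1-Ke^{-L}=1-\alpha$.

On this event, the second term of (4) is at most $CR\sqrt L/n\le C(\sigma\sqrt{D/n}+D/n)$. The third is at most $C\min\{\sqrt{L/n},\,RL^{3/4}/n\}$, and the fourth is at most $CD/n$. These bounds give (10). □

For fixed $K$ and $\alpha$, the second bound in (10) shows that order $\sqrt d\,(\sigma^2/\epsilon^2+1/\epsilon)$ observations suffice with an accurate certificate. The saving is thus not confined to unfavorable norms. For example, let $X$ be the Euclidean ball of radius $1/2$, and let $f(y,\xi)=\xi\cdot y$ with $\xi$ uniform on the unit sphere. At $x=c=0$, the exact moments give $\sigma^2=1/(4d)$. For $\epsilon\le1/d$, we need order $1/(\sqrt d\,\epsilon^2)$ observations. The sampled-problem estimator has bias of order $n^{-1/2}$ and so needs order $1/\epsilon^2$.

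**Proposition 1.** *Assume A1 and A2. Suppose that at each iteration $k\ge k_0$, with conditional probability at least $1-\alpha_k$ given the past, the certificate is $\sqrt{D_k/n_k}$-accurate and has $\Gamma\le3\epsilon/4$ and $\sigma\le5$. Then $P(T<\infty)=1$, and*

$$
E\sum_{k\le T}n_k\le Cn_{k_0}+C\,\frac{\sqrt{dL'}+L'}{\epsilon^2},\qquad L'=L+\ln\ln(1/\epsilon).
$$

**Proof.** Let $k^*=\max\{k_0,\lceil\log_2(C/\epsilon^2)\rceil\}$ with $C$ large. By Theorem 3, each iteration $k\ge k^*$ fails to stop with conditional probability at most $2\alpha_k\le1/k$. Thus $P(T\ge k^*+r)\le1/r!$.

We have $2^kD_k\le n_k\le9\cdot2^kD_k$ and $D_k\le D_{k+1}\le2D_k$. The expected total is therefore at most $Cn_{k^*}$, which satisfies the stated bound. □

## 5. Generating Certificates

We first show that good certificates always exist, and then construct them by sampling.

**Proposition 2.** *Assume A1 and A2. Every candidate has a $0$-accurate certificate with $\Gamma\le\mu_x+\epsilon/8$ and $\sigma\le3$.*

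**Proof.** Let $c_j$ minimize $E\tilde f_j(\cdot,\xi)$ over $X_j$, and let $a_j$ and $V_j$ be the mean and covariance of $h_j(\xi)$. Optimality gives $Eg_j(c_j,\xi)\cdot(c_j-y)\le0$ on $X_j$. By (1),

$$
a_j\cdot\bar y\le Ef(x,\xi)-E\tilde f_j(c_j,\xi)\le\mu_x+\epsilon/8 .
$$

The bound on $\sigma$ follows from (2). □

This construction may also be applied to a nominal model $P_0$. Suppose the true law $P$ has $dP/dP_0\le2$ and $\chi^2(P\|P_0)\le\rho^2$. By the Cauchy–Schwarz inequality, the nominal certificate with each $V_j$ doubled is $\rho$-accurate under $P$. If the nominal model is badly wrong, Theorem 2 still applies.

To construct a certificate from data, draw two independent samples of size $m$. Let $c_j$ minimize the average of $\tilde f_j(\cdot,\xi)$ over the first sample. Fix a candidate $x$, which may depend on that sample. Let $a_j$ and $V_j$ be the averages of $h_j$ and $2(h_jh_j^\top+I)$ over the second sample.

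**Proposition 3.** *Assume A1 and A2. Let $0<\rho\le\epsilon/80$, $0<\beta<1$, and*

$$
m\ge Cd\rho^{-2}\ln\frac{dK}{\beta\epsilon}.
$$

*With probability at least $1-\beta$, this certificate is $\rho$-accurate and has $\Gamma\le\mu_x+\epsilon/4$ and $\sigma\le5$. On the same event, the pair $(j,c_j)$ with the least first-sample value has gap at most $\epsilon/4$.*

**Proof.** The functions $\tilde f_j(c,s)$ and $g_j(c,s)\cdot(c-y)$ are bounded by two and are $(6d/\epsilon)$-Lipschitz in $(c,y)\in X_j^2$. Apply Hoeffding's inequality on a net of at most $(Cd/\epsilon^2)^{2d}$ points for each $j$. With probability at least $1-\beta/3$, all their first-sample averages are within $\epsilon/16$ of their means.

Together with (1), this proves the last assertion. Sample optimality of $c_j$ also gives $Eg_j(c_j,\xi)\cdot(c_j-y)\le\epsilon/16$. Hence

$$
Eh_j(\xi)\cdot\bar y\le\mu_x+3\epsilon/16\quad\text{for all }j\text{ and }y\in X_j . \tag{11}
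$$

Now condition on the first sample, and put $\Omega_j=Eh_jh_j^\top+I$. The matrices $\Omega_j^{-1/2}(h_jh_j^\top+I)\Omega_j^{-1/2}$ are positive semidefinite, with mean $I$ and norm at most $6d$. By the matrix Chernoff inequality (Tropp 2012), their average is at least $I/2$, except with probability $(d+1)e^{-m/(48d)}$. So, with probability at least $1-\beta/3$, we have $V_j\succeq\Omega_j\succeq\operatorname{Cov}h_j$ for all $j$.

Next, $|\Omega_j^{-1/2}h_j|^2\le5d$. By bounded differences, with probability at least $1-\beta/3$,

$$
|\Omega_j^{-1/2}(a_j-Eh_j)|\le\sqrt{5d/m}\,\big(1+\sqrt{2\ln(3K/\beta)}\big)\le\rho
$$

for all $j$. These two events imply (7). Finally, (2) gives $\sigma^2\le22$. Thus $(a_j-Eh_j)\cdot\bar y\le\rho\sigma\le\epsilon/16$, and (11) gives the bound on $\Gamma$. □

**Proof of Theorem 1(i).** Let $n$ be the least multiple of $B$ above $CD/\epsilon^2$, and accept when $U\le\epsilon$. Theorem 2 gives (V1). Suppose $\mu_x\le\epsilon/2$. Proposition 2, or Proposition 3 with $\beta=\alpha$ and $\rho=\min\{\epsilon/80,\sqrt{D/n}\}$, gives a $\sqrt{D/n}$-accurate certificate with $\Gamma\le3\epsilon/4$ and $\sigma\le5$. For $C$ large, Theorem 3 gives (V2). □

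Theorem 1(i) also yields a test for means. Take any norm on $\mathbb R^d$ and any law $P_0$ on its unit ball, with mean $s_0$. Let $X$ be half the dual unit ball, $f(y,s)=y\cdot(s-s_0)/2$, and $x=0$. Then $\mu_x=\|E\xi-s_0\|/4$. With $K=1$, it follows that $CD/\epsilon^2$ observations distinguish $P_0$ from all laws on the ball whose mean is more than $\epsilon$ from $s_0$. For laws on the coordinate vectors in $\ell_1$, this is the bound of Diakonikolas et al. (2018).

## 6. Lower Bounds

Both lower bounds use the same reduction. Suppose $x$ is optimal under $P_0$, and fix a certificate as in (V2). The verifier then becomes a test that accepts with probability at least $3/4$ under $P_0^n$. Let $\bar P$ be any mixture of $n$-sample laws under each of which $\mu_x>\epsilon$. By (V1), the test accepts with probability at most $\alpha$ under $\bar P$.

The total variation distance between the two laws is thus at least $1/2$. The Cauchy–Schwarz and data-processing inequalities give

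$$
\chi^2(\bar P\|P_0^n)\ge1,\qquad\mathrm{KL}(P_0^n\|\bar P)\ge\tfrac34\ln\tfrac1\alpha-\ln2\ge\tfrac14\ln\tfrac1\alpha . \tag{12}
$$

### 6.1. Optimality of the Sample Size

We use random sign perturbations, as in Paninski (2008). For $K=1$, the argument parallels the known lower bounds for identity testing and for verification.

**Proof of Theorem 1(ii).** Let $X_j=[-1/2,1/2]^d$ with the $\ell_\infty$ norm. A scenario is $s=(i,e)\in\{1,\dots,d\}\times\{\pm1\}^K$, and $f_j(y,s)=e_jy_i$. Assumptions A1 and A2 hold. Under the uniform law $P_0$, the candidate $x=(1,0)$ is optimal.

Put $\delta=4\epsilon\le1/2$. For $\theta\in\{\pm1\}^d$, let $P_{j,\theta}$ have density $1+\delta\theta_ie_j$ with respect to $P_0$. Under this law, $\mu_x=2\epsilon$.

First mix uniformly over $(j,\theta)$. Perturbations with different $j$ are orthogonal, so

$$
\chi^2(\bar P\|P_0^n)=\frac{E(1+\delta^2\theta\cdot\theta'/d)^n-1}{K}\le\frac{\exp\big(\min\{n\delta^2,\,n^2\delta^4/d\}\big)-1}{K},
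$$

where $\theta$ and $\theta'$ are independent and uniform. By (12), the minimum is at least $\ln(K+1)$.

Next fix $j$ and mix over $\theta$ only. Convexity gives $\mathrm{KL}(P_0^n\|\bar P)\le n\delta^2$. For a second bound, let $N_i$ count the observations with first coordinate $i$, and let $A_i$ be the sum of their signs $e_j$. With $\lambda=\operatorname{artanh}\delta\le1.1\delta$,

$$
\frac{d\bar P}{dP_0^n}=\prod_i\frac{\cosh(\lambda A_i)}{(\cosh\lambda)^{N_i}} .
$$

Factors with $N_i\le1$ equal one. Under $P_0$, we have $E[A_i^2\mid N_i]=N_i$ and $E[A_i^4\mid N_i]\le3N_i^2$. Using $t^2/2-t^4/12\le\ln\cosh t\le t^2/2$, we obtain

$$
\mathrm{KL}(P_0^n\|\bar P)\le\frac{\lambda^4}{4}\sum_iE\big[N_i^2\mathbf 1_{\{N_i\ge2\}}\big]\le\frac{\lambda^4}{2}\sum_iEN_i(N_i-1)\le\frac{n^2\delta^4}{d}.
$$

By (12), the same minimum is at least $\frac14\ln(1/\alpha)$. Together, the two bounds give $\min\{n\delta^2,n^2\delta^4/d\}\ge L/5$. Hence $n\ge D/(C\epsilon^2)$. □

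The bound also applies to a valid sequential procedure that assesses this candidate and stops under $P_0$. Truncating it at four times its expected sample size gives a test satisfying (12). Thus the second term in Proposition 1 is optimal, apart from the $\ln\ln(1/\epsilon)$.

### 6.2. The Lipschitz Condition

One might expect convexity and bounded costs to suffice in Theorem 1(i). They do not. The example below approximates a matrix with a flat spectrum by one of low rank, in the spirit of Alman and Williams (2017).

**Theorem 4.** *For infinitely many $d$, there are a polytope $X\subset\mathbb R^d$ and a convex cost $f$ with values in $[0,1]$ for which every verifier has $n\ge d^{0.53}/4$.*

**Proof.** Let $p$ be large and $N=2^p$. For $\theta,t\in\{\pm1\}^p$, put $\omega_\theta(t)=(\pi/8)\,\theta\cdot t$. Then

$$
e^{\mathrm i\omega_\theta(t)}=\prod_{l=1}^p\big(\cos\tfrac\pi8+\mathrm i\,\theta_lt_l\sin\tfrac\pi8\big).
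$$

The total squared modulus of the coefficients of each degree in $t$ follows the binomial law with parameters $p$ and $\sin^2(\pi/8)<0.147$. Let $w_{\theta,1}$ and $w_{\theta,-1}$ be the parts of $\cos\omega_\theta$ and $\sin\omega_\theta$ of degree at most $0.15p$. For uniform $t$, the truncation errors tend to zero in $L^2$ as $p\to\infty$, uniformly in $\theta$. Also, $E(w_{\theta,1}^2+w_{\theta,-1}^2)\le1$.

A scenario is $s=(i,e,t)\in\{1,\dots,N\}\times\{\pm1\}\times\{\pm1\}^p$, and $P_0$ is uniform. For $\Theta=(b_i,\theta_i)_{i\le N}$ with $b_i\in\{\pm1\}$ and $\theta_i\in\{\pm1\}^p$, define

$$
x_\Theta(i,e,t)=w_{\theta_i,\,b_ie}(t)^2 .
$$

Let $X$ be the convex hull of these functions and the constant $1/2$. It lies in a space of dimension

$$
d=2N\sum_{l\le0.3p}\binom pl\le2^{1+1.882p},
$$

because the binary entropy of $0.3$ is below $0.882$. Put $f(x,s)=\max\{0,1-x(s)\}$, which is convex in $x$ and takes values in $[0,1]$. Every $x\in X$ has mean at most $1/2$ under $P_0$. The constant $1/2$ is therefore optimal under $P_0$, and we take it as the candidate.

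Let $P_\Theta$ have density $q_\Theta=1+b_ie\cos2\omega_{\theta_i}(t)\le2$. By the double-angle formulas, $x_\Theta-q_\Theta/2\to0$ in $L^1(P_0)$. Since $E\cos^22\omega_\theta=1/2$, the expected cost of $x_\Theta$ under $P_\Theta$ tends to $1/4$. The candidate thus has gap above $1/5>\epsilon$ for large $p$.

Mix uniformly over $\Theta$. For independent uniform $\theta$ and $\theta'$, let $r=E_t[\cos2\omega_\theta\cos2\omega_{\theta'}]$, so that $|r|\le1$. Every coefficient of $\cos2\omega_\theta$ has modulus at most $2^{-p/2}$. The sum of their fourth powers equals $Er^2$, so $Er^2\le1/N$.

We have $E_{P_0}q_\Theta q_{\Theta'}=1+N^{-1}\sum_ib_ib_i'r_i$, where the $r_i$ are independent copies of $r$. Hence, if $n\le N/2$,

$$
1+\chi^2(\bar P\|P_0^n)\le\big(E\cosh(nr/N)\big)^N\le\big(1+n^2/N^3\big)^N\le e^{1/4}<2 .
$$

This contradicts (12). Therefore $n>2^{p-1}\ge d^{0.53}/4$. □

## 7. Conclusions

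We have determined, up to constants, the worst-case number of observations needed to verify a solution with a certificate under A1 and A2.

- For Lipschitz convex programs at fixed confidence, the sample size has order $\sqrt d/\epsilon^2$. Up to logarithms, this is smaller by a factor of $\sqrt d$ than the cost of solving the program or of assessing a candidate without a certificate.
- The confidence interval is valid in finite samples for every distribution and every certificate. A poor certificate can delay or prevent stopping, but it cannot cause undercoverage.
- With $K$ convex pieces, the order is $(\sqrt{dL}+L)/\epsilon^2$. In the worst case, the square root applies to the continuous variables, while the cost of binary variables remains linear.

These results concern the verifier's observations. They do not reduce the order of the total when one party must both find and verify a solution from scratch. Our constants are large, and we report no computational experiments. Computing (4) involves a minimum over a number of sets that is polynomial in $K/\alpha$, and a convex maximization for $\sigma$. Validity is retained if one uses any of those sets, together with any upper bound on $\sigma$.

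Natural next steps are to obtain practical constants and to extend the certificates to multistage programs. The correct exponent of $d$ for convex costs that are only bounded also remains open.
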